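\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\DeclareMathOperator*{\esssup}{esssup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{sketch}{\begin{proof}[Sketch of proof]}{\end{proof}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Exactly Minimax Quickest Detection over Sensor Networks with Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quickest change detection over a sensor network in which the local distributions are modeled but the dependence between the sensors is not. A graph specifies which groups of sensors are known to be independent. Subject to this, an adversary may choose the joint distribution anew at each time. We solve Lorden's problem exactly, at every false alarm level, when nothing is known about the dependence, and more generally whenever the graph has no induced path on four vertices. The minimax delay is the optimal delay of a single virtual sensor, built from the local ones by concave hulls and products. The optimal test is a cumulative sum (CUSUM) test on surrogate samples, whose fusion rule depends on the current CUSUM value. The condition on the graph is sharp: for every other graph there are local distributions with no least favorable pair. When the affected subset and the local post-change distributions are also unknown, one test attains the optimal delay to first order for all of them at once. Finally, we work out a two-sensor example in closed form.
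\end{abstract}

\section{Introduction}
Quickest change detection (QCD) asks for an alarm soon after the distribution of a random process changes, subject to a limit on false alarms. For one stream with known distributions, the CUSUM test \cite{page} is asymptotically \cite{lorden} and in fact exactly \cite{moustakides} optimal for Lorden's criterion. Two extensions matter in applications: distributions that are only partly known, and observations that are spread over a network.

For partly known distributions, \cite{lai} gives asymptotically optimal generalized likelihood ratio and mixture tests. The closest exact result is \cite{uvm}. It solves Lorden's problem for uncertainty classes that are jointly stochastically bounded, that is, have least favorable distributions in the strong sense of \cite{huber}. Under weaker conditions, \cite{molloy} proves asymptotic optimality, and \cite{ramdas} characterizes the first-order delay for general independent and identically distributed (i.i.d.) models. In sequential hypothesis testing, \cite{fauss} describes minimax tests implicitly, through least favorable distributions that depend on the state of the test.

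For networks, \cite{mei05} gives information bounds for decentralized systems, and \cite{mei10,sokolov} treat an unknown affected subset. The decentralized literature almost always assumes independent sensors, as \cite{fm} points out. Dependence is allowed in \cite{sokolov,fm,chen}, but through a specified joint model.

Sargun and Koksal \cite{sargun} combine the two extensions by leaving both the affected subset and the local post-change distributions unknown. Their global statistic is a function of the marginals alone. Their second stage discards the most likely false alarm, which is an information projection of the product pre-change distribution. They state optimality up to a multiplicative constant and ask for the optimal constant.

Our starting point is that a statistic of the marginals makes sense under any dependence, whereas its most likely false alarm changes with the dependence. In Section \ref{sec:num}, a threshold that gives an average run length of about \(7\cdot10^5\) for independent sensors gives about \(1.3\cdot10^4\) under another coupling of the same marginals. We therefore ask what can be guaranteed from the local models alone.

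For a single decision between two hypotheses, de Oliveira, Ishii and Lin \cite{oliveira} answer this question. The worst coupling is the least upper bound of the local experiments in Blackwell's order \cite{blackwell,bertschinger}, and a decision problem can be split into binary ones that are delegated to different sources. Lemma \ref{lem:fusion} and the second half of Lemma \ref{lem:closure} adapt their argument to general classes. Building on it, we make the following contributions.
\begin{enumerate}
\item We solve Lorden's problem exactly for arbitrarily dependent sensors, and for every network formed by repeatedly combining subnetworks that are either independent or arbitrarily dependent. To our knowledge this is the first exact solution with unknown dependence.
\item We prove that these are precisely the networks that always have a least favorable pair.
\item On finite alphabets, we replace the hypothesis of \cite{uvm} by a strictly weaker condition on single-sample tests. This is needed, since that hypothesis already fails for two binary sensors.
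\item With an unknown subset and unknown local post-change distributions, we attain the optimal constant at every alternative. The model of \cite{sargun} is a special case.
\end{enumerate}

\section{Model and Problem Statement}
Sensor \(j\in[J]=\{1,\dots,J\}\) observes \(X_{j,k}\) at time \(k\), in an alphabet \(\cA_j\) with \(m_j\) letters. Let \(X_k=(X_{1,k},\dots,X_{J,k})\in\cA=\times_j\cA_j\) and \(\bar m=\sum_jm_j\). A \emph{test} is a function with values in \([0,1]\). We write \(gK\) for the output of a Markov kernel \(K\) whose input has probability mass function (p.m.f.) \(g\), and \(I(\cdot\|\cdot)\) for Kullback-Leibler divergence.

Let \(G\) be a graph on \([J]\). A p.m.f.\ on \(\cA\) \emph{respects} \(G\) if any two disjoint groups of sensors with no edge between them are independent. The complete graph imposes no restriction, and the empty graph gives independent sensors. Sensor \(j\) has nonempty classes \(\cF_{j,0}\) and \(\cF_{j,1}\) of pre- and post-change p.m.f.s, which may be singletons. For \(i=0,1\), let \(\cG_i\) be the set of p.m.f.s that respect \(G\) and have their \(j\)th marginal in \(\cF_{j,i}\) for all \(j\).

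After each observation the fusion center may draw a fresh uniform random variable, which we call a coin. Let \(\cH_k\) be generated by the observations and coins up to time \(k\). For a change point \(t_1\le\infty\), let \(\mathbb{P}_{t_1}\) be the set of laws under which the conditional p.m.f.\ of \(X_k\) given \(\cH_{k-1}\) lies in \(\cG_0\) for \(k<t_1\) and in \(\cG_1\) for \(k\ge t_1\). The average run length (ARL) and worst average detection delay (WADD) of a stopping time \(t_a\ge1\) are
\begin{align*}
ARL(t_a)&=\inf_{P\in\mathbb{P}_\infty}E\,t_a,\\
WADD(t_a)&=\sup_{\substack{t_1<\infty\\P\in\mathbb{P}_{t_1}}}\esssup E\big((t_a-t_1+1)^+\big|\cH_{t_1-1}\big).
\end{align*}
For \(\gamma\ge1\) we want to determine
\begin{equation}
W(\gamma)=\inf\{WADD(t_a):ARL(t_a)\ge\gamma\}.\label{eq:problem}
\end{equation}

A \emph{pair} \(Q=(Q_0,Q_1)\) consists of two p.m.f.s on a finite set \(\cY\). We write \(W_Q(\gamma)\) for the value of \eqref{eq:problem} when the samples are i.i.d.\ \(Q_0\) before the change and i.i.d.\ \(Q_1\) after it. Clearly \(W_g\le W\) for every \(g\in\cG_0\times\cG_1\). We call such a \(g\) \emph{least favorable} if \(W_g(\gamma)=W(\gamma)\) for all \(\gamma\).

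The receiver operating characteristic (ROC) of \(Q\) is
\[
\beta_Q(\alpha)=\max\{E_{Q_1}\theta:\theta\text{ a test},\ E_{Q_0}\theta\le\alpha\}.
\]
It is concave and piecewise linear. We use four known results.
\begin{itemize}
\item[(F1)] If \(\beta_Q\ge\beta_{Q'}\), there is a kernel \(N\) with \(Q_iN=Q_i'\) for \(i=0,1\) \cite{blackwell}.
\item[(F2)] If \(Q_0\ne Q_1\) have the same support, the CUSUM test with any positive threshold attains \(W_Q(\gamma)\), where \(\gamma\) is its own ARL \cite{moustakides}, \cite[Ch.~6]{poor}. Coins can be treated as part of the observations.
\item[(F3)] If \(0<I(Q_1\|Q_0)<\infty\), then \(W_Q(\gamma)\ge(1-o(1))\log\gamma/I(Q_1\|Q_0)\) as \(\gamma\to\infty\) \cite{lorden}.
\item[(F4)] A graph has no induced path on four vertices if and only if it can be built from single vertices by disjoint unions and joins \cite{corneil}. A join adds all edges between the two parts. Such graphs are called \emph{cographs}.
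\end{itemize}

\section{Network Surrogate Test}

\subsection{Global statistic}
We replace the network by one virtual sensor. Say that a pair \(Q\) \emph{represents} the classes \((\cG_0,\cG_1)\) if
\begin{itemize}
\item[(R1)] some kernel \(M\) satisfies \(Q_iM\in\cG_i\) for \(i=0,1\), and
\item[(R2)] for every test \(\theta\) on \(\cY\) there is a test \(\phi\) on \(\cA\) with \(E_{g_0}\phi\le E_{Q_0}\theta\) and \(E_{g_1}\phi\ge E_{Q_1}\theta\) for all \(g_i\in\cG_i\).
\end{itemize}
Singleton classes represent themselves. A pair that jointly stochastically bounds two classes \cite{uvm} also represents them. Indeed, that condition says that the pair belongs to the classes and maximizes both error probabilities of every threshold test on its own likelihood ratio, so the Neyman-Pearson lemma gives (R2). The difference is that the tests in (R2) need not be nested.

We assume that each local model \((\cF_{j,0},\cF_{j,1})\) is represented by some pair. The two lemmas below are proved in Appendix \ref{app:pairs}.

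\begin{lemma}\label{lem:fusion}
Under (R2), for any \(u_0,u_1:\cY\to\mathbb{R}\) there is a kernel \(K\) from \(\cA\) to \(\cY\) such that
\[
E_{g_iK}\,u_i\ge E_{Q_i}u_i\quad\text{for all }g_i\in\cG_i,\ i=0,1.
\]
\end{lemma}

For pairs \(Q'\) and \(Q''\), let \(Q'\otimes Q''=(Q_0'\otimes Q_0'',Q_1'\otimes Q_1'')\). To define \(Q'\vee Q''\), draw the least concave majorant of \(\max(\beta_{Q'},\beta_{Q''})\) as a polygonal path from \((0,0)\) to \((1,1)\). Take one letter for each edge. Its pre- and post-change probabilities are the horizontal and vertical extents of that edge. The ROC of this pair is the majorant.

\begin{lemma}\label{lem:closure}
Let \(Q'\) and \(Q''\) represent two subnetworks. Then \(Q'\otimes Q''\) represents their disjoint union, and \(Q'\vee Q''\) represents their join.
\end{lemma}

By (F4), every network on a cograph has an explicit representing pair. For the complete graph, its ROC is the concave hull of the local ROCs.

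\subsection{Algorithm}
Let \(Q\) represent the network. Suppose first that \(Q_0\ne Q_1\) have the same support. Both \(\otimes\) and \(\vee\) preserve equality of supports. Put \(\ell=Q_1/Q_0\) and consider the CUSUM test
\begin{equation}
S_0=0,\qquad S_k=\big(S_{k-1}+\log\ell(Y_k)\big)^+,\label{eq:cusum}
\end{equation}
which stops when \(S_k\ge c>0\). Let \(r_i(s)\) be its expected remaining time from state \(s\) when the future \(Y_k\) are i.i.d.\ \(Q_i\), with \(r_i=0\) once it has stopped. Let \(r_i(s,y)\) be the same quantity after one more sample \(y\). In every running state,
\begin{equation}
r_i(s)=1+E_{Q_i}r_i(s,\cdot).\label{eq:rec}
\end{equation}
Let \(K_s\) be the kernel of Lemma \ref{lem:fusion} for
\[
u_0=r_0(s,\cdot),\qquad u_1=-r_1(s,\cdot).
\]
At time \(k\), the fusion center draws a \emph{surrogate sample}
\[
Y_k\sim K_{S_{k-1}}(\cdot\,|X_k)
\]
and feeds it to \eqref{eq:cusum}. We call the resulting stopping time \(t_F\) the network surrogate test (NST).

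The construction uses only \eqref{eq:rec}, so it extends to other stopping rules \(T\) and to any representing pair. The state \(s\) is then the history of samples and coins of \(T\), the empty history is written \(0\), and \(r_i(s,y)\) is averaged over the next coin.\footnote{The admissible kernels form a nonempty compact set with closed graph in \((u_0,u_1)\), so \(K_s\) can be chosen measurably.} We call \(T\) \emph{regular} if \(r_0\) and \(r_1\) are bounded over all states. The CUSUM test is regular, since \(r_i(s)\le r_i(0)<\infty\).

\subsection{Complexity}
Take the complete graph and known local distributions. The hull is found in \(\mathcal{O}(\bar m\log\bar m)\) operations and has at most \(\bar m\) edges. Each of its vertices is attained by a likelihood ratio test at one sensor, and each test in (R2) can be taken to be a mixture of two of these. Hence the sensors need only fixed memoryless quantizers and no feedback. A sensor that contributes no vertex can be switched off.

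Given \(r_0\) and \(r_1\), one step of the NST costs \(\mathcal{O}(\bar m\log\bar m)\) operations, and the product alphabet is never formed. The functions \(r_i\) are the usual one-dimensional CUSUM run length functions. They solve a finite linear system when \(\log\ell\) takes values in a lattice, and must be evaluated numerically otherwise. For other cographs, the products can make \(\cY\) exponentially large in \(J\).

\section{Quickest Change Detection over Dependent Sensor Networks}
We bound the ARL and the WADD of the NST, and then show that neither bound loses anything. Proofs that are only sketched here are given in full in Appendix \ref{app:proofs}.

\subsection{Average run length}
\begin{theorem}\label{thm:arl}
The NST built from a regular rule satisfies \(ARL(t_F)\ge r_0(0)\).
\end{theorem}
\begin{proof}
Let \(P\in\mathbb{P}_\infty\), and freeze the state at \(t_F\). On \(\{t_F\ge k\}\), the conditional p.m.f.\ of \(Y_k\) given \(\cH_{k-1}\) is \(g_0K_{S_{k-1}}\) for some \(g_0\in\cG_0\). By Lemma \ref{lem:fusion} and \eqref{eq:rec},
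\[
E\big(r_0(S_k)\big|\cH_{k-1}\big)\ge r_0(S_{k-1})-\mathbf{1}(t_F\ge k).
\]
Summing over \(k\le n\) gives
\[
E\min(t_F,n)\ge r_0(0)-P(t_F>n)\sup_sr_0(s).
\]
Either \(E\,t_F=\infty\), or the last term vanishes as \(n\to\infty\).
\end{proof}

\subsection{Worst average detection delay}
\begin{theorem}\label{thm:wadd}
The NST built from a regular rule satisfies \(WADD(t_F)\le\sup_sr_1(s)\).
\end{theorem}
\begin{proof}
Let \(P\in\mathbb{P}_{t_1}\) and \(k\ge t_1\). Lemma \ref{lem:fusion} and \eqref{eq:rec} now give
\[
E\big(r_1(S_k)\big|\cH_{k-1}\big)\le r_1(S_{k-1})-\mathbf{1}(t_F\ge k).
\]
Sum over \(k\ge t_1\). Since \(r_1\ge0\), the conditional delay given \(\cH_{t_1-1}\) is at most \(r_1(S_{t_1-1})\).
\end{proof}

\subsection{Exact optimality}
The next theorem holds for arbitrary classes on a finite alphabet.

\begin{theorem}\label{thm:exact}
If \(Q\) represents \((\cG_0,\cG_1)\), then
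\[
W(\gamma)=W_Q(\gamma)\quad\text{for every }\gamma\ge1,
\]
and \((Q_0M,Q_1M)\) is least favorable. If \(Q_0\ne Q_1\) have the same support, then for every \(c>0\) the NST built from \eqref{eq:cusum} attains \(W(\gamma)=r_1(0)\) at \(\gamma=r_0(0)\).
\end{theorem}
\begin{sketch}
By (R1), the virtual sensor can simulate an admissible network, so \(W_Q\le W\). Conversely, any rule for \(Q\) can be made regular without loss, and Theorems \ref{thm:arl} and \ref{thm:wadd} transfer its performance to the network.
\end{sketch}

In particular, an adversary who adapts the dependence to the past gains nothing over one who fixes it in advance. Our main result identifies the networks to which this applies.

\begin{theorem}\label{thm:main}
If \(G\) is a cograph, the conclusions of Theorem \ref{thm:exact} hold with \(Q\) computed from the local pairs by \(\otimes\) at disjoint unions and \(\vee\) at joins. If \(G\) is not a cograph, there are singleton local classes for which no least favorable pair exists.
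\end{theorem}
\begin{sketch}
The first part follows from (F4) and Lemma \ref{lem:closure}. For the second, we show that a least favorable pair must maximize a family of single-sample Bayes errors simultaneously. We then place sensors on an induced path so that two of these errors have no common maximizer.
\end{sketch}

\subsection{Unknown post-change distribution}
Now let \(G\) be a cograph, and let each pre-change p.m.f.\ \(f_{j,0}\) be known and positive. The list \(f=(f_{1,1},\dots,f_{J,1})\) of post-change p.m.f.s is unknown, with \(f_{j,1}=f_{j,0}\) at unaffected sensors. Write \(\cG_1^f\), \(Q^f\) and \(WADD_f\) for the objects defined by these singletons, and put \(I_G(f)=I(Q_1^f\|Q_0^f)\).

By (R2), every pair in \(\cG_0\times\cG_1^f\) has an ROC at least \(\beta_{Q^f}\). Therefore (F1), (R1) and the data processing inequality give
\begin{equation}
I_G(f)=\min_{g_0\in\cG_0,\,g_1\in\cG_1^f}I(g_1\|g_0).\label{eq:proj}
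\end{equation}
Thus the virtual sensor solves this double information projection in closed form. With \(I_j=I(f_{j,1}\|f_{j,0})\), it follows that
\begin{equation}
\max_jI_j\le I_G(f)\le\sum_jI_j.\label{eq:range}
\end{equation}
For the complete graph, identical sensors attain the lower end, so fusing them is useless in the worst case. Dissimilar sensors can come arbitrarily close to the upper end (Appendix \ref{app:gain}).

\begin{theorem}\label{thm:universal}
There are stopping times \(t_U\), not depending on \(f\), with \(ARL(t_U)\ge\gamma\) and
\[
WADD_f(t_U)\le\frac{\log\gamma}{I_G(f)}+\mathcal{O}(\log\log\gamma)
\]
as \(\gamma\to\infty\), uniformly over \(\{f:I_G(f)\ge\eta\}\) for each \(\eta>0\). The constant \(1/I_G(f)\) cannot be improved, even if \(f\) is known.
\end{theorem}
\begin{sketch}
For each point of a fine grid, Lemma \ref{lem:fusion} gives a score that is valid under every admissible dependence and has almost the optimal drift. We mix the corresponding Shiryaev-Roberts statistics in the standard way \cite{shin}.
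\end{sketch}

In \cite{sargun}, at least one sensor is affected, and an affected sensor may have any p.m.f.\ with \(q_j(f_{j,1})\ge\underline q_j>0=q_j(f_{j,0})\), where \(q_j\) is continuous.

\begin{corollary}
For every cograph, including the empty graph, the minimax delay over these alternatives is \((1+o(1))\log\gamma/I^*\), where
\[
I^*=\min_j\ \min_{q_j(f_{j,1})\ge\underline q_j}I(f_{j,1}\|f_{j,0}).
\]
\end{corollary}
\begin{proof}
Compactness gives \(I^*>0\). By \eqref{eq:range}, every alternative has \(I_G(f)\ge I^*\), and equality holds for some alternative with one affected sensor. Apply Theorem \ref{thm:universal}.
\end{proof}

\section{Numerical Results}\label{sec:num}
Consider two binary sensors with unknown dependence. The probability of reading \(1\) changes from \(1/7\) to \(4/7\) at the first and from \(3/7\) to \(6/7\) at the second. Both points are vertices of the hull. On \(\cY=\{-1,0,1\}\),
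\[
Q_0=\tfrac17(4,2,1),\qquad Q_1=\tfrac17(1,2,4),\qquad\ell(y)=4^y.
\]
The couplings with \(x_1\le x_2\) are least favorable. Here \(I_G=\frac67\log2\), whereas \(I_1=\frac57\log2\) and \(I_2=\frac47\log2\).

Measure \(S_k\) in units of \(\log4\), and let \(c\) be an integer. The mean passage time from \(s\) to \(s+1\) is \(\frac73(4^{s+1}-1)\) under \(Q_0\) and \(\frac73(1-4^{-s-1})\) under \(Q_1\). The kernel constructed in Appendix \ref{app:fusion} outputs \(y=x_1+x_2-1\) unless \((x_1,x_2)=(1,0)\). In that case it outputs \(1\) with probability \(3\cdot4^s/(4^{s+1}-1)\) and \(0\) otherwise. By Theorem \ref{thm:exact}, this test is exactly minimax, with
\[
\gamma=\frac73\sum_{s=1}^c(4^s-1),\qquad W(\gamma)=\frac73\sum_{s=1}^c(1-4^{-s}).
\]

The CUSUM test designed for independent sensors adds \(x_1+x_2-1\) in units of \(\log8\). Its nominal ARL is \(\frac73\sum_{s=1}^c(8^s-1)\), but under the least favorable coupling its ARL is only \(\gamma\). Under the post-change coupling that excludes \((0,0)\), its delay is \(7c/3>W(\gamma)\). Table \ref{tab} evaluates these formulas.

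\begin{table}[h]
\centering
\caption{The NST and the CUSUM test for independent sensors}
\label{tab}
\begin{tabular}{c|cc|ccc}
&\multicolumn{2}{c|}{NST}&\multicolumn{3}{c}{Independence CUSUM}\\
\(c\)&ARL&WADD&Nominal ARL&Coupled ARL&Delay\\\hline
2&42&3.94&163&42&4.67\\
4&784&8.56&10911&784&9.33\\
6&12726&13.22&699034&12726&14.00
\end{tabular}
\end{table}

This example is outside the scope of \cite{uvm}. A jointly stochastically bounding pair would represent the model, and so would have ROC \(\beta_Q\). Its likelihood ratio would then have level sets \(B_1\subset B_2\) that guarantee the size and power \((1/7,4/7)\) and \((3/7,6/7)\) under all couplings. The first guarantee forces \(B_1=\{x_1=1\}\). The second forces \((0,1)\in B_2\), since this point has post-change probability at least \(2/7\). But then \(B_2\) has size at least \(25/49>3/7\) for independent sensors, a contradiction.

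\section{Conclusion}
For Lorden's problem, a network with unknown dependence on a cograph is worth exactly one explicit virtual sensor. No larger class of graphs always admits a least favorable pair. The optimal test keeps the CUSUM recursion and lets the fusion rule vary with the CUSUM value.

The exact result assumes finite alphabets and representable local classes. For an unknown affected subset, our result is asymptotic. We also assume that the local models hold conditionally on the past of the whole network. Exact solutions for an unknown subset, for graphs with an induced path on four vertices, and for marginals that depend on the past of other sensors are left for future work.

\appendices
\section{Properties of Representing Pairs}\label{app:pairs}

\subsection{Proof of Lemma \ref{lem:fusion}}\label{app:fusion}
Order \(\mathbb{R}^2\) coordinatewise and write \(u=(u_0,u_1)\). The maximal points of the convex hull of \(u(\cY)\) form a polygonal path with vertices \(u(y_0),\dots,u(y_n)\), \(n\ge0\). We index them so that
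\[
u(y_l)-u(y_{l-1})=(-v_l,w_l),\qquad v_l,w_l>0.
\]
By convexity, \(w_l/v_l\) decreases in \(l\). For \(p\in[0,1]^n\) let
\[
z(p)=u(y_0)+\sum_lp_l(-v_l,w_l).
\]
The path consists of the points \(z(p)\) for which \(p\) is \emph{sorted}, meaning of the form \((1,\dots,1,\xi,0,\dots,0)\) with \(\xi\in[0,1]\).

Given any \(p\), let \(p^*\) be the sorted vector with \(\sum_lv_lp_l^*=\sum_lv_lp_l\). Let \(\rho\) be the ratio \(w_l/v_l\) at the position of \(\xi\). Then
\[
\sum_lw_l(p_l^*-p_l)=\sum_l(w_l-\rho v_l)(p_l^*-p_l)\ge0,
\]
because each term on the right is nonnegative. Hence \(z(p^*)\ge z(p)\).

Every point of the hull lies below a maximal one. So for each \(y\) we can choose \(\theta(y)\in[0,1]^n\) with \(u(y)\le z(\theta(y))\). Each coordinate \(\theta_l\) is a test on \(\cY\). Let \(\phi_l\) be the test that (R2) assigns to it, and put \(\phi=(\phi_1,\dots,\phi_n)\).

Define \(K(\cdot|x)\) as the mixture of at most two consecutive letters \(y_l\) under which \(u\) has mean \(z(\phi(x)^*)\ge z(\phi(x))\). For \(g_1\in\cG_1\),
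\begin{align*}
E_{g_1K}u_1&\ge u_1(y_0)+\sum_lw_lE_{g_1}\phi_l\\
&\ge u_1(y_0)+\sum_lw_lE_{Q_1}\theta_l\ge E_{Q_1}u_1.
\end{align*}
Likewise, for \(g_0\in\cG_0\),
\begin{align*}
E_{g_0K}u_0&=u_0(y_0)-\sum_lv_lE_{g_0}\phi_l\\
&\ge u_0(y_0)-\sum_lv_lE_{Q_0}\theta_l\ge E_{Q_0}u_0.
\end{align*}
This proves the lemma.\hfill\(\square\)

\subsection{Proof of Lemma \ref{lem:closure}}
Let \(\cG_i'\) and \(\cG_i''\) be the classes of the subnetworks, and let \(M'\) and \(M''\) be their kernels from (R1).

\emph{Disjoint union.} Here \(\cG_i\) consists of the products \(g'\otimes g''\) with \(g'\in\cG_i'\) and \(g''\in\cG_i''\). Thus \(M'\otimes M''\) gives (R1).

For (R2), let \(\theta(y',y'')\) be a test. For each \(y'\), let \(\phi_{y'}\) be the test that (R2) for \(Q''\) assigns to \(\theta(y',\cdot)\). Put \(b_i(y')=E_{Q_i''}\theta(y',\cdot)\). Let \(K\) be the kernel of Lemma \ref{lem:fusion} for \(Q'\), with \(u_0=-b_0\) and \(u_1=b_1\). Define
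\[
\phi(x',x'')=\sum_{y'}K(y'|x')\phi_{y'}(x'').
\]
By independence,
\begin{align*}
E_{g_0'\otimes g_0''}\phi&\le E_{g_0'K}b_0\le E_{Q_0'}b_0=E_{Q_0'\otimes Q_0''}\theta,\\
E_{g_1'\otimes g_1''}\phi&\ge E_{g_1'K}b_1\ge E_{Q_1'}b_1=E_{Q_1'\otimes Q_1''}\theta.
\end{align*}

\emph{Join.} Two nonempty groups with no edge between them lie in the same subnetwork. Hence \(\cG_i\) consists of all couplings of a member of \(\cG_i'\) with a member of \(\cG_i''\). Let \(Q=Q'\vee Q''\). By (F1), there are kernels \(N'\) and \(N''\) that take \(Q\) to \(Q'\) and \(Q''\). Given \(y\), draw \(x'\) from \(N'M'\) and \(x''\) from \(N''M''\) independently. This kernel gives (R1).

For (R2), let \(\theta\) be a test with \(E_{Q_0}\theta=\alpha\), so that \(E_{Q_1}\theta\le\beta_Q(\alpha)\). Since \(\beta_{Q'}\) and \(\beta_{Q''}\) are concave, there are \(\pi,\alpha',\alpha''\in[0,1]\) with
\begin{align*}
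\alpha&=\pi\alpha'+(1-\pi)\alpha'',\\
\beta_Q(\alpha)&=\pi\beta_{Q'}(\alpha')+(1-\pi)\beta_{Q''}(\alpha'').
\end{align*}
By (R2) for the subnetworks, there are tests \(\phi'\) and \(\phi''\) that guarantee the size and power \((\alpha',\beta_{Q'}(\alpha'))\) and \((\alpha'',\beta_{Q''}(\alpha''))\). The mean of \(\pi\phi'(x')+(1-\pi)\phi''(x'')\) does not depend on the coupling, so this test guarantees \((\alpha,\beta_Q(\alpha))\).\hfill\(\square\)

\subsection{Gain from fusion}\label{app:gain}
Let the sensors be binary, with \(f_{j,1}(1)=\epsilon^j\) and \(f_{j,0}(1)=\epsilon^j\exp(-\epsilon^{-j})\). Then \(I_j\to1\) as \(\epsilon\to0\). Let \(B_j\) be the event that \(j\) is the largest index with \(x_j=1\). For any couplings and \(\epsilon<1/2\),
\[
g_1(B_j)\ge(1-2\epsilon)\epsilon^j,\qquad g_0(B_j)\le f_{j,0}(1).
\]
Consider the divergence on the partition formed by the \(B_j\) and the all-zero outcome. Each \(B_j\) contributes at least \(1-o(1)\), and the all-zero outcome contributes at least \(-2\epsilon\). By \eqref{eq:proj} and \eqref{eq:range}, \(I_G(f)\to J\).

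\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:exact}}
Let \(g=(Q_0M,Q_1M)\). Any rule for \(g\) becomes a rule for \(Q\) if each sample is first passed through \(M\). The simulated history has the same law as in the problem for \(g\), and the conditional delay depends on the past only through that history. The ARL and WADD are therefore unchanged, and
\[
W_Q\le W_g\le W.
\]

Conversely, let \(T\) be a rule for \(Q\) with ARL at least \(\gamma\) and WADD equal to \(D<\infty\). We make it regular in two steps.

First, also stop at any history where \(r_1>D\). By the definition of WADD, such histories have probability zero under i.i.d.\ \(Q_0\), so the ARL is unchanged. Remaining times can only decrease, so the new rule has \(r_1\le D\) at every history.

Second, if the new rule has \(r_0\le\gamma\) at every history, it is regular. Otherwise, choose a history with \(r_0>\gamma\) and use the continuation of the rule from that history, truncated at time \(n\). For large \(n\), its ARL is at least \(\gamma\) by monotone convergence. It has \(r_0\le n\) and \(r_1\le D\) everywhere.

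In both cases we have a regular rule with \(r_0(0)\ge\gamma\) and \(\sup_sr_1(s)\le D\). Theorems \ref{thm:arl} and \ref{thm:wadd} give \(W(\gamma)\le D\). Taking the infimum over \(T\) gives \(W\le W_Q\).

Finally, for the CUSUM test and \(\gamma=r_0(0)\), (F2) gives \(\sup_sr_1(s)=r_1(0)=W_Q(\gamma)\). By Theorems \ref{thm:arl} and \ref{thm:wadd}, its NST attains \(W(\gamma)\).\hfill\(\square\)

\subsection{Proof of Theorem \ref{thm:main}}
For a cograph, induction along the construction in (F4), using Lemma \ref{lem:closure}, shows that \(Q\) represents the network. Theorem \ref{thm:exact} then applies.

For the converse, define the Bayes error of a pair \(g\) by
\begin{align*}
e_\lambda(g)&=\sum_x\min\{\lambda g_0(x),g_1(x)\}\\
&=\min_\phi\,\{\lambda E_{g_0}\phi+E_{g_1}(1-\phi)\}.
\end{align*}

\emph{Step 1.} We show that for every pair \(g\) and \(0<\lambda\le1\),
\begin{equation}
1/W_g(\gamma)\le1-e_\lambda(g)+\lambda/\gamma.\label{eq:short}
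\end{equation}
Let \(T\) be a rule for \(g\) with ARL at least \(\gamma\) and WADD \(D<\infty\). Let \(d_k\) be its expected remaining time after \(k\) if all later samples follow \(g_1\). Let \(d_{k+1}(x)\) be the next value given \(X_{k+1}=x\), averaged over the coin.

Work under i.i.d.\ \(g_0\). Almost surely \(d_k\le D\), and \(d_{k+1}(x)\le D\) whenever \(g_0(x)>0\). Hence, for every \(x\),
\begin{multline*}
g_1(x)d_{k+1}(x)+\lambda g_0(x)\big(D-d_{k+1}(x)\big)\\
\ge D\min\{\lambda g_0(x),g_1(x)\}.
\end{multline*}
On \(\{T>k\}\) we have \(\sum_xg_1(x)d_{k+1}(x)=d_k-1\). Summing over \(x\) and using \((1-\lambda)d_k\le(1-\lambda)D\),
\begin{align*}
\lambda E(d_{k+1}|\cH_k)&\le d_k-1+\lambda D-De_\lambda(g)\\
&\le\lambda d_k-\delta,
\end{align*}
where \(\delta=1-D(1-e_\lambda(g))\). If \(\delta>0\), summing over \(k\) gives \(\delta\,E\,T\le\lambda d_0\le\lambda D\). So \(\delta\le\lambda D/\gamma\) in all cases. Dividing by \(D\) and optimizing over \(T\) proves \eqref{eq:short}.

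\emph{Step 2.} Let \(g\) be least favorable, and let \(g'\in\cG_0\times\cG_1\). Then \(W_{g'}\le W=W_g\). Let \(\phi\) be a test with \(\alpha=E_{g_0}\phi>0\). For the pair \(g\), stopping at each time with probability \(\phi(X_k)\) has ARL \(1/\alpha\) and WADD \(1/E_{g_1}\phi\). By \eqref{eq:short},
\[
E_{g_1}\phi\le\frac1{W_g(1/\alpha)}\le\frac1{W_{g'}(1/\alpha)}\le1-e_\lambda(g')+\lambda\alpha.
\]
Tests with \(\alpha>0\) are dense among all tests, so
\begin{equation}
e_\lambda(g)\ge e_\lambda(g')\quad\text{for all }0<\lambda\le1.\label{eq:maximal}
\end{equation}

\emph{Step 3.} Let \(1,2,3,4\) be an induced path in \(G\), and give every other sensor a one-letter alphabet. A p.m.f.\ then respects \(G\) exactly when \(x_1\) is independent of \((x_3,x_4)\) and \((x_1,x_2)\) is independent of \(x_4\).

Under hypothesis \(i\in\{0,1\}\), sensors \(2\) and \(3\) are uniform on \(\{i,*\}\subset\{0,1,*\}\). Sensors \(1\) and \(4\) have p.m.f.\ \(p_i\) on \(\{-,+\}\), with \(p_0(+)=1/3\) and \(p_1(+)=2/3\).

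For \(g\in\cG_0\times\cG_1\), put \(\mu_i(a,b)=g_i(a,*,*,b)\). Every other outcome is impossible under one of the hypotheses, so
\[
e_\lambda(g)=\sum_{a,b}\min\{\lambda\mu_0(a,b),\mu_1(a,b)\}.
\]

We construct two admissible pairs. In \(g'\), let \(x_2=x_3\) and let \(x_1,x_2,x_4\) be independent. Then \(\mu_i=\frac12p_i\otimes p_i\) and \(e_1(g')=1/3\).

In \(g''\), keep \(g_0''=g_0'\). Under \(g_1''\), let \(x_1\), \(x_4\) and a uniform \(V\in[0,1]\) be independent. Set \(x_2=*\) if and only if \(V\le\tau(x_1)\), and \(x_3=*\) if and only if \(V\le\tau(x_4)\), where \(\tau(-)=1\) and \(\tau(+)=1/4\). This respects \(G\), and \(*\) has probability \(\frac13+\frac23\cdot\frac14=\frac12\). In the order \(--,-+,+-,++\),
\[
\mu_0=\tfrac1{18}(4,2,2,1),\qquad\mu_1=\tfrac1{18}(2,1,1,2).
\]
Thus \(\mu_1\ge\mu_0/2\) and \(e_{1/2}(g'')=1/4\).

\emph{Step 4.} Suppose \(g\) is least favorable. By \eqref{eq:maximal}, \(e_1(g)\ge1/3\) and \(e_{1/2}(g)\ge1/4\). Let
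\begin{align*}
\nu_i(a)&=g_i(x_1=a,\,x_2=*),\\
\nu_i'(b)&=g_i(x_3=*,\,x_4=b).
\end{align*}
Each has total mass \(1/2\), and the two independence conditions give
\begin{equation}
\mu_i(a,b)\le\min\{\nu_i(a)p_i(b),\ p_i(a)\nu_i'(b)\}.\label{eq:box}
\end{equation}
So \(\mu_0\) has mass at most \(1/2\). The inequality \(e_{1/2}(g)\ge1/4\) forces this mass to equal \(1/2\), and forces \(\mu_1\ge\mu_0/2\). Both bounds in \eqref{eq:box} are then equalities for \(i=0\). Summing over \(b\) gives \(\nu_0=p_0/2\), and hence \(\mu_0=\frac12p_0\otimes p_0\). Next,
\[
\nu_1(a)/3\ge\mu_1(a,-)\ge\mu_0(a,-)/2=p_0(a)/6.
\]
Comparing total masses gives \(\nu_1=p_0/2\), and by symmetry \(\nu_1'=p_0/2\). By \eqref{eq:box},
\begin{align*}
e_1(g)&\le\mu_1(-,-)+\mu_1(-,+)+\mu_1(+,-)+\mu_0(+,+)\\
&\le\tfrac19+\tfrac1{18}+\tfrac1{18}+\tfrac1{18}=\tfrac5{18}<\tfrac13.
\end{align*}
This is a contradiction.\hfill\(\square\)

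\subsection{Proof of Theorem \ref{thm:universal}}
The lower bound follows from Theorem \ref{thm:exact} and (F3).

For the upper bound, let \(\kappa=\sum_j\log\max_a1/f_{j,0}(a)\). The largest likelihood ratio of a product is the product of those of its parts. For a join it is their maximum, since it is the initial slope of the ROC. So the likelihood ratio \(\ell^f\) of \(Q^f\) is at most \(e^\kappa\), and \(I_G(f)\le\kappa\).

\emph{Scores.} Let \(n=2+\lceil(\log\gamma)^2\rceil\). Partition the lists \(f\) according to the integers \(\lfloor nf_{j,1}(a)\rfloor\). This gives \(C\le(n+1)^{\bar m}\) cells. In each cell choose a list \(h\) such that \(I_G(h)\) is within \(1/n\) of the supremum of \(I_G\) over the cell.

Put \(Z=(1-1/n)\ell^h+1/n\). Let \(K\) be the kernel of Lemma \ref{lem:fusion} for \(Q^h\), with \(u_0=-Z\) and \(u_1=\log Z\). Define
\[
\sigma_h(x)=\sum_yK(y|x)\log Z(y)\in[-\log n,\kappa].
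\]
By Jensen's inequality and Lemma \ref{lem:fusion}, for \(g_0\in\cG_0\) and \(g_1\in\cG_1^h\),
\begin{equation}
E_{g_0}e^{\sigma_h}\le E_{Q_0^h}Z=1,\qquad E_{g_1}\sigma_h\ge I_G(h)-\frac2n.\label{eq:score}
\end{equation}

Now let \(f\) lie in the cell of \(h\), and let \(g_1\in\cG_1^f\). By maximal coupling, some kernel takes \(f_{j,1}\) to \(h_{j,1}\) and changes the letter with probability at most \(m_j/n\). Apply these kernels independently at all sensors. The resulting p.m.f.\ still respects \(G\), so it lies in \(\cG_1^h\). It is within total variation distance \(\bar m/n\) of \(g_1\). By \eqref{eq:score},
\begin{equation}
E_{g_1}\sigma_h\ge\Delta:=I_G(f)-\frac{3+\bar m(\kappa+\log n)}n.\label{eq:drift}
\end{equation}

\emph{The test.} Set \(R_0^h=0\), \(R_k^h=(1+R_{k-1}^h)e^{\sigma_h(X_k)}\) and
\[
t_U=\inf\Big\{k:\sum_hR_k^h\ge C\gamma\Big\}.
\]

\emph{ARL.} Under any \(P\in\mathbb{P}_\infty\), \eqref{eq:score} makes \(\sum_hR_k^h-Ck\) a supermartingale. If \(E\,t_U<\infty\), optional stopping and Fatou's lemma give \(C\gamma\le E\sum_hR_{t_U}^h\le C\,E\,t_U\). Hence \(ARL(t_U)\ge\gamma\).

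\emph{WADD.} Let \(I_G(f)\ge\eta\), let \(h\) be the list chosen in the cell of \(f\), and take \(\gamma\) large enough that \(\Delta\ge\eta/2\). Since \(R_k^h\ge\exp\sum_{l=t_1}^k\sigma_h(X_l)\), the test has stopped by the time this sum reaches \(\log(C\gamma)\). Its increments are at most \(\kappa\), and by \eqref{eq:drift} their conditional means are at least \(\Delta\). Optional stopping, conditionally on \(\cH_{t_1-1}\), gives
\[
WADD_f(t_U)\le\frac{\log\gamma+\bar m\log(n+1)+\kappa}{\Delta}.
\]
By the choice of \(n\), the right side is \(\log\gamma/I_G(f)+\mathcal{O}(\log\log\gamma)\), with a constant that depends only on \(\eta\), \(\bar m\) and \(\kappa\).\hfill\(\square\)

\end{document}
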